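# An Inexact Cutting Plane Method and Nearly Matching Lower Bounds for Nonconvex Composite Optimization below the Convexification Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\psi=f+h$ on $\mathbb R^N$, where $f$ is convex and available through an inexact oracle, and $h+\frac\rho2|\cdot|^2$ is convex. Convexification methods seek a point $\hat x$ such that $\psi(\hat x)\le\psi(y)+\frac\eta2|y-\hat x|^2+\delta$ for all $y$. Existing guarantees require $\eta\ge\rho$, where the inequality expresses only stationarity. At $\eta=0$ it expresses global optimality. We determine its cost in between.

Suppose that $\psi$ is $L$-Lipschitz, that the initial gap is at most $\Delta\ge2\delta$, and that $\rho,L,\Delta$ are known. Put $M=\max\{1,(1-\delta/\Delta)\rho/\eta\}^{N/2}$. A randomized cutting plane method needs $\tilde O(N^3M\Delta/\delta)$ oracle calls, and unknown oracle errors are simply added to $\delta$. If $L\ge3\sqrt{\rho\Delta}$, every randomized algorithm needs order $M/(N\ln N)$ exact calls. If also $\rho\ge(1+1/N)\eta$, it needs order $N^{-13}(M\Delta/\delta)^{1-36/N}$ calls. The results extend to matrix convexifiers, for which $M$ is a determinant. As an application, with exact oracles and the same assumptions, global minimization under quadratic growth with modulus $\mu<\rho$ costs $(\rho/\mu)^{N/2}$ calls, up to factors polynomial in $N$ and logarithmic in the other data.

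**Keywords:** nonconvex and nonsmooth; inexact oracles; convexification; oracle complexity; global optimization; quadratic growth

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^N}\ \psi(x):=f(x)+h(x). \tag{1}$$

The function $f$ is convex, expensive, and evaluated inexactly. The function $h$ is cheap and becomes convex when a sufficiently large quadratic is added. Neither has to be smooth.

Wang, Pang, Wu and Zhang [1] treat (1) by a proximal bundle method, following the convexification technique of [2,3]. They add $\frac\eta2|\cdot-\hat x|^2$ to $h$ and prove that the limit points $\hat x$ satisfy

$$\psi(\hat x)\le\psi(y)+\frac\eta2|y-\hat x|^2+\delta\qquad\text{for all }y, \tag{2}$$

where $\delta$ is the oracle error. Their theorems assume that $\eta$ has reached the convexification threshold $\rho$. Their experiments measure success against the global optimal value, which corresponds to $\eta=0$.

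For $\eta\ge\rho$, every stationary point satisfies (2), including every local maximizer. For $\eta<\rho$, the inequality carries nonlocal information. It excludes any point from which a sufficiently deep valley can be reached, whatever lies in between. It also implies approximate global optimality when $\psi$ grows quadratically with a modulus larger than $\eta$. We therefore ask how far below the threshold (2) can be attained, and at what cost.

The two ends of the range have been studied extensively. Stationarity can be reached at a cost independent of $N$ [4,5], and matching lower bounds are now available [6,7]. Global minimization requires a number of calls exponential in $N$ [8]. Cutting plane bounds for it have the form $\delta^{-d/2}$, where $d\le N$ counts the curved directions [9]. Under quadratic growth with modulus $\mu$, the linear convergence theorem of [5] assumes $\mu>\rho$. The run-and-inspect method [10] improves stationary points by sampling a ball of fixed radius. We know of no earlier matching bounds for (2) with $0<\eta<\rho$.

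Suppose that $h+\frac12\langle A\cdot,\cdot\rangle$ is convex, where $A\succeq0$ has eigenvalues $\rho=\rho_1\ge\dots\ge\rho_N$. Let $\psi$ be $L$-Lipschitz with initial gap at most $\Delta\ge2\delta$, and put

$$M(t):=\prod_{i=1}^N\max\Big\{1,\frac{\rho_i}{t}\Big\}^{1/2},\qquad \nu:=\frac{\eta}{1-\delta/\Delta},\qquad M:=M(\nu),\qquad W:=\frac{\Delta}{\delta}M. \tag{3}$$

Our results are as follows. The method is given $A$, $L$ and $\Delta$. The lower bounds assume $L\ge3\sqrt{\rho\Delta}$ and apply to randomized algorithms with exact oracles and a known quadratic $h$.

- A randomized method attains (2) for any $\eta>0$ in $\tilde O(N^3W)$ calls. It does not know the oracle errors, which enter the accuracy additively, as in [1] (Theorem 1).
- Every algorithm needs order $M/(N\ln N)$ calls (Theorem 2). For $A=\rho I$, the problem is dimension-free when $\nu>\rho$. With polynomially bounded data, it is polynomial in $N$ exactly when $\rho/\nu\le1+O(\ln N/N)$ (Corollary 1).
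- The factors $\Delta/\delta$ and $M$ must be multiplied. If $A\succeq(1+1/N)\eta I$, every algorithm needs order $N^{-13}W^{1-36/N}$ calls (Theorem 3). Thus the exponential search cannot be shared between descent steps, apart from the stated loss.
- With exact oracles and quadratic growth of any modulus $\mu>0$, global minimization costs $M(\mu)$ calls, up to factors polynomial in $N$ and logarithmic in the other data (Theorem 4).

Several ideas come from other areas. For $A=\rho I$, our sampling estimate amounts to measuring a spherical cap. Such estimates produce the same scale $\ln N/N$ in the oracle approximation of convex bodies [11,12]. The sampling covariance for general $A$ is suggested by Gaussian rate-distortion theory, and products like $M$ occur in coverings of ellipsoids [13]. Theorem 2 uses Rogers' coverings [14]. Hidden descending paths are a standard source of lower bounds [15–17]. The additional ingredient in Theorem 3 is a hierarchy of almost flat rooms, which keeps every step of a deep path hidden at the sharp exponential rate.

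Section 2 fixes the setting. Section 3 describes the method, and Section 4 analyzes it. Section 5 contains the lower bounds and the application to global minimization. Section 6 concludes.

## 2. Preliminaries

### 2.1. Problem Class and Inexact Information

Throughout, $N\ge2$, $|\cdot|$ is the Euclidean norm, and $\|x\|_A^2=\langle Ax,x\rangle$.

**Assumption 1.** *The functions $f$ and $h+\frac12\|\cdot\|_A^2$ are finite and convex. The function $\psi$ is $L$-Lipschitz, and $\psi(x^0)-\inf\psi\le\Delta$. The data $A,L,\Delta,x^0$ are given.*

**Definition 1.** *A point $\hat x$ is $(\eta,\delta)$-optimal if it satisfies (2).*

We always take $\eta>0$ and $0<\delta\le\Delta/2$, so that $\eta\le\nu\le2\eta$. Logarithmic factors are expressed through

$$\Gamma:=N\Big(\frac\Delta\delta+\frac\rho\eta+\frac{L^2}{\eta\delta}\Big).$$

Values and subgradients of $h$ are exact. For $f$ we use the upper oracle of [1]. At $x^l$ it returns a pair $(f^l,g^l)$ with

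$$f^l\ge f(x^l)-\theta,\qquad f(\cdot)\ge f^l+\langle g^l,\cdot-x^l\rangle-\varepsilon. \tag{4}$$

The errors $\theta,\varepsilon\ge0$ are unknown, and we write $\sigma=\theta+\varepsilon$. The observed value $\psi^l:=f^l+h(x^l)$ satisfies

$$\psi(x^l)-\theta\le\psi^l\le\psi(x^l)+\varepsilon. \tag{5}$$

Let $\mathcal Q$ be the least number of calls with which a randomized algorithm can return an $(\eta,\delta)$-optimal point with probability at least $1/2$. The algorithm must do so for every instance satisfying Assumption 1 and every exact oracle for $f$. It may know $h$ completely.

### 2.2. Proximal Hulls

Our hard instances have $h=-\frac12\|\cdot\|_A^2$, and their oracle returns $f(x)$ and the subgradient of least norm. They are proximal hulls in the sense of [18].

Let $A\succ0$, and let $c:\mathbb R^N\to\mathbb R$ be lower semicontinuous and bounded below. Denote by $f_c$ the largest convex function below $c+\frac12\|\cdot\|_A^2$, and put $\psi_c=f_c-\frac12\|\cdot\|_A^2$. A *center* of $x$ is a point $z=A^{-1}g$ with $g\in\partial f_c(x)$. The corresponding subgradient of $\psi_c$ is $A(z-x)$.

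**Lemma 1.**

*(i) We have $\psi_c\le c$, and $\psi_c$ lies above every convex minorant of $c$. Moreover, $\psi_c(x)\ge\min_v\{c(v)+\frac12\|v-x\|_A^2\}$.*

*(ii) Every center $z$ of $x$ satisfies $\frac12\|x-z\|_A^2\le\psi_c(z)-\psi_c(x)$.*

*(iii) Let $z$ be the center given by the least-norm subgradient at $x$. Let $c'\le c$ be another such function, with*

$$c'(y)+\tfrac12\|y-z\|_A^2\ge c(z)\quad\text{whenever }c'(y)<c(y).$$

*Then the oracles of $f_c$ and $f_{c'}$ give the same answer at $x$.*

**Proof.** Any minorant of $c$ that becomes convex after adding $\frac12\|\cdot\|_A^2$ lies below $\psi_c$. This applies to convex minorants and to minorants of the form $m-\frac12\|\cdot-x\|_A^2$, which proves (i).

The subgradient inequality for $Az\in\partial f_c(x)$ says that

$$P(y):=m-\tfrac12\|y-z\|_A^2\le\psi_c(y),\qquad m:=\psi_c(x)+\tfrac12\|x-z\|_A^2 .$$

Taking $y=z$ proves (ii) and gives $m\le c(z)$.

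Under the hypothesis of (iii), it follows that $P\le c'$. Hence $P\le\psi_{c'}\le\psi_c$, with equality at $x$. Therefore $f_{c'}(x)=f_c(x)$ and $Az\in\partial f_{c'}(x)\subset\partial f_c(x)$. So $Az$ also has least norm in $\partial f_{c'}(x)$. □

## 3. Algorithm

The method always convexifies enough to make its subproblems convex. However, it centers the added quadratic at a random point $\hat x+z$ instead of at $\hat x$. If $y$ violates (2) and $\hat x+z$ is close enough to $y$, the convex subproblem produces descent.

Let $\bar A$ be obtained from $A$ by raising every eigenvalue below $\nu$ to $\nu$. Put

$$B=\frac{N+1}{N\nu}\bar A,\qquad \tau=\frac{\delta}{2N+2},\qquad R=\sqrt{2\Delta/\eta},\qquad r=\min\{\delta/L,R\},\qquad H=\ln\frac{24N^2R}{r}.$$

Then $B\succeq(1+1/N)I$ and $\sqrt{\det B}\le\sqrt e\,M$. For a failure probability $\beta\in(0,1)$, put

$$V=2LR+25N^2R^2\max\{\rho,\nu\},\qquad J=\Big\lceil3N\ln\frac{2V}{\tau}\Big\rceil,$$

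$$S_0=\lceil\Delta/\tau\rceil,\qquad n_0=\Big\lceil9NHM\ln\frac{S_0}{\beta}\Big\rceil .$$

---

**Algorithm 1** (Cutting plane method with randomly centered convexification)

**Step 0 (Initialization).** Call the oracle at $x^0$. Set $\hat x=x^0$ and $\hat\psi=\psi^0$. Set the null step counter to zero.

**Step 1 (Stopping criterion).** If $\hat\psi\le\psi^0-\Delta$, or if the counter equals $n_0$, return $\hat x$.

**Step 2 (Convexification).** Draw $v$ with uniform direction and, independently, with $\ln|v|$ uniform on $[\ln\frac r{4N},\ln(6NR)]$. Set

$$z=(I-B^{-1})^{1/2}v,\qquad \phi=h+\tfrac12\|\cdot-\hat x-z\|_{\bar A}^2 .$$

**Step 3 (Convex subproblem).** Let $K_1$ be the ball of radius $R$ about $\hat x$. For $l=1,\dots,J$, call the oracle at the centroid $x^l$ of $K_l$ and choose $d^l\in g^l+\partial\phi(x^l)$. If $d^l=0$, end the loop. Otherwise set $K_{l+1}=\{x\in K_l:\langle d^l,x-x^l\rangle\le0\}$.

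**Step 4 (Descent test).** Let $x^l$ have the smallest observed value in Step 3. If $\psi^l\le\hat\psi-\tau$, declare a serious step: set $(\hat x,\hat\psi)=(x^l,\psi^l)$ and reset the counter. Otherwise declare a null step and increase the counter. Go to Step 1.

---

**Remark 1.** The analysis of Step 3 uses only volume reduction. The ellipsoid method can therefore be substituted. This costs another factor $O(N)$ in calls and makes the arithmetic per call polynomial.

**Lemma 2.** *Put $F=f+\phi$. For every $y\in K_1$, Step 3 finds an index $l$ with $\psi^l\le F(y)+\varepsilon+\tau$.*

**Proof.** The function $F$ is convex. Since $|z|\le6NR$, its oscillation on $K_1$ is at most $V$. Put $\xi=\tau/V<1$ and $K'=y+\xi(K_1-y)$. Then $F\le F(y)+\tau$ on $K'$.

By Grünbaum's inequality [19], a cut through the centroid retains at most the fraction $1-1/e$ of the volume. Since $(1-1/e)^J<\xi^N$, either some $d^l$ vanishes or some point of $K'$ is cut off. In both cases there are $l$ and $y'\in K'$ with $\langle d^l,y'-x^l\rangle\ge0$. By (4) and the convexity of $\phi$,

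$$F(y')+\varepsilon\ge f^l+\phi(x^l)+\langle d^l,y'-x^l\rangle\ge f^l+h(x^l)=\psi^l .\qquad\square$$

## 4. Convergence Theory

The following estimate loses no exponential factor, even when $B$ is close to $I$ or has very different eigenvalues.

**Lemma 3.** *For every $w$ with $r\le|w|\le R$, the vector $z$ of Step 2 satisfies*

$$\Pr\big[\|w-z\|_B\le|w|\big]\ge\frac1{9NHM}.$$

**Proof.** Put $p=(B-I)^{1/2}w$. Expanding both sides shows that

$$\|w-z\|_B^2-|w|^2=|p-B^{1/2}v|^2-|v|^2. \tag{6}$$

Let $\omega_N$ be the area of the unit sphere. On its annulus, $v$ has density $|v|^{-N}/(\omega_NH)$. Substitute $p-B^{1/2}v=se$, where $s\ge0$ and $|e|=1$. Then

$$dv=(\det B)^{-1/2}s^{N-1}\,ds\,de,\qquad |v|=\chi(s):=|B^{-1/2}(p-se)| .$$

By (6), the event in question is $s\le\chi(s)$.

Fix $e$. The function $\chi$ is Lipschitz with constant $(1+1/N)^{-1/2}\le1-\frac1{4N}$. Its initial value $a:=\chi(0)=|(I-B^{-1})^{1/2}w|$ lies between $|w|/\sqrt{N+1}$ and $|w|$. Thus $\chi$ has a fixed point $s_*$, and $a/2\le s_*\le4Na$. For $s\in[(1-1/N)s_*,s_*]$, the Lipschitz bound gives

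$$\frac{|w|}{4N}\le s\le\chi(s)\le(1+1/N)s_*\le6N|w|.$$

All these values of $s$ belong to the event and correspond to points of the annulus. Moreover,

$$\int_{(1-1/N)s_*}^{s_*}\frac{s^{N-1}}{\chi(s)^N}\,ds\ge\frac{1-(1-1/N)^N}{N(1+1/N)^N}\ge\frac1{5N}.$$

Integrating over $e$ gives probability at least $1/(5NH\sqrt{\det B})$. Finally, $5\sqrt e<9$. □

**Theorem 1.** *Under Assumption 1 and (4), Algorithm 1 stops after at most*

$$1+S_0n_0J=O\big(N^3W\ln^2\Gamma\,\ln(\Gamma/\beta)\big)$$

*calls. With probability at least $1-\beta$, its output is $(\eta,\delta+\sigma)$-optimal.*

**Proof.** Every serious step lowers $\hat\psi$ by at least $\tau$. Hence Step 2 is executed for at most $S_0$ successive iterates $\hat x$, and at most $n_0$ times for each. This gives the bound, because $S_0=O(N\Delta/\delta)$, $H=O(\ln\Gamma)$ and $J=O(N\ln\Gamma)$.

If the method stops with $\hat\psi\le\psi^0-\Delta$, then (5) gives $\psi(\hat x)\le\inf\psi+\sigma$, and the conclusion holds.

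Now consider an iterate $\hat x$ that is not $(\eta,\delta+\sigma)$-optimal. Before drawing its samples, fix $y$ such that

$$\psi(\hat x)>\psi(y)+u+\delta+\sigma,\qquad w:=y-\hat x,\qquad u:=\tfrac\eta2|w|^2 . \tag{7}$$

By (5), $\psi(\hat x)\le\psi^0+\theta\le\inf\psi+\Delta+\sigma$. Therefore $u+\delta<\Delta$, and so $|w|\le R$. Also $L|w|>\delta$, so $|w|\ge r$.

The inequality $u+\delta\le\Delta$ implies $u/(1-\delta/\Delta)\le u+\delta$. On the event of Lemma 3, we consequently have

$$\tfrac12\|w-z\|_{\bar A}^2\le\frac N{N+1}\cdot\frac{u}{1-\delta/\Delta}\le u+\delta-2\tau .$$

Together with (7), this yields $F(y)<\psi(\hat x)-\sigma-2\tau$. Lemma 2 then gives

$$\psi^l<\psi(\hat x)-\theta-\tau\le\hat\psi-\tau,$$

so the step is serious.

The probability of $n_0$ consecutive null steps at this iterate is thus at most $\beta/S_0$. A union bound over the iterates completes the proof. □

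**Remark 2.** A scalar threshold need not be known accurately. Suppose that it lies in $[\rho_-,\rho_+]$, and fix $\omega\ge1$. Cover the interval by the grid $t_j=\rho_-(1+1/N)^j$. At every iterate, run the tests for all pairs $(A,\eta)=(t_jI,t_{j-1}/\omega)$, and accept any serious step. The proof applies to the pair with $t_{j-1}\le\rho\le t_j$. The output is then $(\rho/\omega,\delta+\sigma)$-optimal with probability at least $1-\beta$, after $\tilde O(N^4\omega^{N/2}\Delta/\delta)$ calls.

## 5. Lower Bounds and Global Minimization

In this section all oracles are exact, $x^0=0$, and $L\ge3\sqrt{\rho\Delta}$. We use random instances. By averaging, it suffices to bound the success probability of deterministic algorithms. We treat the output as one additional query.

### 5.1. The Exponential Factor

We say that $\psi$ has *quadratic growth with modulus* $\mu$ if its set $X^*$ of minimizers is nonempty and

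$$\psi(x)-\min\psi\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2\qquad\text{for all }x.$$

We use the following form of Rogers' theorem [14]: for every $n\ge1$, there is a periodic covering of $\mathbb R^n$ by equal balls with density at most $5n\ln(en)$.

**Lemma 4.** *Let $M(t)>1$. There is a random instance satisfying Assumption 1 with the following properties.*

*(i) We have $\min\psi=-\Delta$ and $\frac t2\operatorname{dist}(x,X^*)^2<\Delta$ for all $x$. The function $\psi$ has quadratic growth with modulus $t$.*

*(ii) An algorithm making $Q$ calls returns a point with $\psi\ne0$ with probability at most $10N\ln(eN)\,(Q+1)/M(t)$.*

**Proof.** We work in the span $E$ of the eigenvectors with $\rho_i>t$, and extend $\psi$ constantly along $E^\perp$. The function $f=\psi+\frac12\|\cdot\|_A^2$ remains convex, and the additional coordinates reveal nothing. Let $n=\dim E$.

Take a Rogers covering of $E$ by balls of radius $2^{-1/n}\sqrt{2\Delta/t}$. Translate it uniformly over a period, and let $P$ be its set of centers. Put $c=-\Delta$ on $P$ and $c=0$ elsewhere, and let $\psi=\psi_c$.

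By Lemma 1(i), $-\Delta\le\psi\le0$ and $P\subset X^*$. The same lemma gives

$$\psi(x)\ge\min\Big\{0,\,-\Delta+\tfrac12\min_{v\in P}\|v-x\|_A^2\Big\}\ge-\Delta+\tfrac t2\operatorname{dist}(x,P)^2 .$$

Here the last inequality uses $A\succeq tI$ on $E$ and the covering property. This proves (i). By Lemma 1(ii), all subgradients of $\psi$ have norm at most $\sqrt{2\rho\Delta}\le L$.

Let $U$ be the union of the ellipsoids $\{x:\frac12\|x-v\|_A^2<\Delta\}$, $v\in P$. Each has $2/M(t)$ times the volume of a covering ball. A fixed point therefore belongs to $U$ with probability at most $10N\ln(eN)/M(t)$.

Outside $U$, Lemma 1(iii) shows that the oracle answers as it would for $\psi\equiv0$. A union bound over the $Q+1$ points generated on that reference instance proves (ii). □

**Theorem 2.** *If $L\ge3\sqrt{\rho\Delta}$, then*

$$\mathcal Q+1\ge\frac{M}{20N\ln(eN)}.$$

**Proof.** We may assume $M>1$. Apply Lemma 4 with $t=\nu$. For any $x$, a nearest minimizer $y$ satisfies

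$$\psi(y)+\tfrac\eta2|y-x|^2+\delta<-\Delta+(1-\delta/\Delta)\Delta+\delta=0 .$$

Hence no point with $\psi(x)=0$ is $(\eta,\delta)$-optimal. Now use Lemma 4(ii). □

**Corollary 1.** *Let $A=\rho I$, $L\ge3\sqrt{\rho\Delta}$ and $\omega=(1-\delta/\Delta)\rho/\eta$.*

*(i) For fixed data with $\omega<1$, the number $\mathcal Q$ is bounded independently of $N$.*

*(ii) For fixed data with $\omega>1$, we have $\lim_{N\to\infty}N^{-1}\ln\mathcal Q=\frac12\ln\omega$.*

*(iii) If the data vary with $N$ and $\Gamma=N^{O(1)}$, then $\mathcal Q=N^{O(1)}$ if and only if $\omega\le1+O(\ln N/N)$.*

**Proof.** Parts (ii) and (iii) follow from Theorems 1 and 2.

For (i), we use the descent method of [5]. For every $\kappa>0$, it finds, in a number of calls independent of $N$, a point $x$ with $\psi(x)\le\psi(x^0)$ and

$$\psi(x)-\psi(y)\le\tfrac\rho2|y-x|^2+\kappa|y-x|+\kappa\qquad\text{for all }y.$$

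Only points with $s:=|y-x|\le R$ can violate (2). For these,

$$\psi(x)-\psi(y)\le\min\{\Delta,\tfrac\rho2s^2\}+\kappa(R+1)\le\tfrac\eta2s^2+(1-\eta/\rho)_+\Delta+\kappa(R+1).$$

Since $\omega<1$, we have $(1-\eta/\rho)_+\Delta<\delta$. A sufficiently small $\kappa$ gives (2). □

### 5.2. The Search Must Be Repeated

We now force almost $\Delta/\delta$ successive searches. A chain of isolated wells does not suffice, since the steep walls of a deep well reveal the position of the next one. We place each search inside an almost flat room, and nest the rooms so that the surroundings are almost flat at every scale.

Assume $A\succeq(1+1/N)\eta I$. Put $\bar M=M(\eta)$ and $\bar W=\bar M\Delta/\delta$. Divide lengths by $\sqrt{2N\delta/\eta}$ and values by $2N\delta$. In the new units,

$$\eta=1,\qquad A\succeq(1+1/N)I,\qquad \sqrt{\det A}=\bar M .$$

The tolerance is now $1/(2N)$ and the permitted gap is $G:=\Delta/(2N\delta)$.

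**Parameters.** Set

$$\Lambda=\lceil100N\bar W^{3/N}\rceil,\qquad \ell=24\Lambda^3,\qquad d=\tfrac12(\ell+3)^2\le\ell^2,\qquad r_k=\ell\Lambda^{k+3}.$$

For the construction, suppose that $G\ge2\ell^2\Lambda^2$. Let $K\ge1$ be the largest integer with $D:=2\ell^2\Lambda^{2K}\le G$. Put $b=\Lambda^2$ and $T=b^K$.

For $1\le j<T$, let $k(j)$ be the exponent of the largest power of $b$ dividing $j$. Let $\pi(j)$ be $j$ rounded down to a multiple of $b^{k(j)+1}$. Draw independent vectors $u_j,u_j'$ uniformly from the unit ball. Starting with $o_0=0$ and $\lambda_0=0$, define

$$o_j=o_{\pi(j)}+r_{k(j)}u_j,\qquad n_{j-1}=4r_{k(j)},\qquad \lambda_j=\lambda_{j-1}-d-3n_{j-1}.$$

**Pieces.** Each of the following functions is $+\infty$ outside the indicated set.

- *Room $j$*, for $0\le j<T$, is the function $\lambda_j+3|\cdot-o_j|$ on the closed ball of radius $4r_{k(j)}/\Lambda$ about $o_j$. Room $0$ is defined on all of $\mathbb R^N$.
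- *Tunnel $j$*, for $j<T-1$, consists of the points
$$y_{j,i}=\Big(1-\frac i{n_j}\Big)(o_j+\ell u_j')+\frac i{n_j}o_{j+1},\qquad 0\le i<n_j .$$
Each is a separate piece with value $\lambda_j-d-3i$. Tunnel $T-1$ consists only of $y_{T-1,0}=o_{T-1}+\ell u'_{T-1}$, with value $\lambda_{T-1}-d$.

Let $c$ be the minimum of all pieces, and let $\psi=\psi_c$. Let $c_j$ be the minimum of rooms $0,\dots,j$ and tunnels $0,\dots,j-1$. Then $\min c_j=\lambda_j$. The function $c_j$ is measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by $u_1,\dots,u_j$ and $u'_0,\dots,u'_{j-1}$.

A *$k$-block* consists of $b^k$ consecutive indices starting at a multiple of $b^k$, called its *head*. If $k\ge1$ and $j$ lies in a $k$-block with head $a$, then

$$|o_j-o_a|\le2r_{k-1},\qquad \lambda_a-\lambda_j+d\le2\ell^2\Lambda^{2k}. \tag{8}$$

For the first bound, iterate $\pi$ from $j$ to $a$. Each radius $r_0,\dots,r_{k-1}$ is used at most once. For the second, at most $b^{k-i}$ indices of the block have $k(\cdot)=i$. The left side is therefore at most

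$$b^kd+12\sum_{i<k}b^{k-i}r_i\le b^k(\ell^2+24\Lambda^3\ell)=2\ell^2\Lambda^{2k}.$$

In particular, $c\ge-D$, and there are at most $D$ pieces. Also, tunnel $j<T-1$ has length at most $\ell+3r_{k(j+1)}\le n_j$. Its consecutive points, followed by $o_{j+1}$, are thus at distance at most one.

**Lemma 5.**

*(i) In the original units, the instance satisfies Assumption 1.*

*(ii) Every $(1,\frac1{2N})$-optimal point $x$ satisfies $\psi(x)<\lambda_{T-1}$.*

*(iii) For all $j$ and $z$, with $t=|z-o_j|$,*

$$c_j(z)\le\lambda_j+3t+t^2/\Lambda^2. \tag{9}$$

**Proof.** (i) We have $\psi(0)\le0$ and $\psi\ge-D\ge-G$. All pieces except room $0$ lie within distance $3r_{K-1}$ of the origin, and $9r_{K-1}\le D$. Lemma 1(i) therefore gives

$$3|y|-2D\le\psi(y)\le3|y|.$$

If $z$ is a center of $x$ and $s=\|x-z\|_A$, Lemma 1(ii) gives $s^2/2\le3s+2D$. Hence $s\le3\sqrt D$. In the original units, every subgradient has norm at most $3\sqrt{\rho\Delta}$.

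(ii) Let $v$ minimize $c(v)+\frac12\|v-x\|_A^2$. For every $v'$, Lemma 1(i) and optimality give

$$c(v)+\tfrac12\|v-x\|_A^2\le\psi(x)\le c(v')+\tfrac12|v'-x|^2+\tfrac1{2N}.$$

Taking $v'=v$ shows that $|v-x|\le1$ and $\psi(x)\le c(v)+1$. It follows that

$$c(v)-c(v')\le\tfrac12(|v'-v|+1)^2+\tfrac12\qquad\text{for all }v'. \tag{10}$$

Consider a piece attaining $c(v)$. Suppose it is a tunnel point other than $y_{T-1,0}$, or it is room $j$ with $|v-o_j|\ge1$. Then a move of length at most one lowers $c$ by at least $3$, contradicting (10).

If it is room $j$ with $|v-o_j|<1$, moving to $y_{j,0}$ lowers $c$ by at least $d$. The move has length at most $\ell+1$, which again contradicts (10). Thus $c(v)=\lambda_{T-1}-d$, and (ii) follows.

(iii) Take the least $k\in\{0,\dots,K-1\}$ with $t\le2r_{k-1}$, or $k=K$ if there is none. Let $a$ be the head of the $k$-block containing $j$. Room $a$ is either the whole space or has radius at least $4r_{k-1}$. It contains $z$, by (8) when $k\ge1$ and directly when $k=0$.

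If $k=0$, then $c_j(z)\le\lambda_j+3t$. Otherwise $t>2r_{k-2}=2\ell\Lambda^{k+1}$, and (8) gives

$$c_j(z)-\lambda_j-3t\le2\ell^2\Lambda^{2k}+6r_{k-1}\le4\ell^2\Lambda^{2k}\le t^2/\Lambda^2 .\qquad\square$$

At stage $j$, we call the points $y_{j,i}$ with $i<4\Lambda\ell$ *near*. All other pieces not included in $c_j$ are *far*. We say that $z$ *sees* a piece if that piece takes, at some $y$, a value below $c_j(z)-\frac12\|y-z\|_A^2$.

Let $z_j(x)$ be the center of $x$ given by the least-norm subgradient of $f_{c_j}$. By Lemma 1(iii), if $z_j(x)$ sees no near or far piece, then $f_{c_j}$ gives the true oracle answer at $x$.

**Lemma 6.** *Let $x$ be $\mathcal F_j$-measurable and $z=z_j(x)$. Conditionally on $\mathcal F_j$:*

*(i) Each far piece is seen with probability at most $(44/\Lambda)^N$.*

*(ii) The probability of seeing some near point is at most $p:=192\Lambda^4/\bar M$. A near point can be seen only if $|x-o_j|\le7\Lambda\ell$.*

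**Proof.** We begin with a deterministic estimate. Suppose that a piece lies within distance $4S/\Lambda$ of a point $y$, and that

$$S\ge\Lambda\ell,\qquad |y-o_j|\le13S,\qquad\text{its values are at least }\lambda_j-2S^2/\Lambda^2. \tag{11}$$

Suppose that $z$ sees a point of this piece at distance $w$. Then $t=|z-o_j|\le w+14S$, and (9) gives

$$\frac{w^2}2<\frac{2S^2}{\Lambda^2}+3t+\frac{t^2}{\Lambda^2}\le\frac{w^2}4+\frac{400S^2}{\Lambda^2}.$$

Here we used $3w\le w^2/8+18$, $t^2\le2w^2+392S^2$ and $18+42S\le6S^2/\Lambda^2$. Consequently,

$$|y-z|\le44S/\Lambda. \tag{12}$$

(i) For each far piece, we find a deterministic $S$ satisfying (11). We also show that $y$ contains a vector $u_i$, $i>j$, with coefficient at least $S$. Given all other random vectors, $y$ is then uniform in a ball of radius at least $S$. Thus (12) proves the claim.

For $y_{j,i}$ with $i\ge4\Lambda\ell$, take $S=i/4$. This is the coefficient of $u_{j+1}$. The distance to $o_j$ is at most $\ell+i\le5S$, and $d+3i\le2S^2/\Lambda^2$.

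Now let $j'>j$, and put $m=\max_{j<i\le j'}k(i)$. The indices $j$ and $j'$ lie in one $(m+1)$-block. Hence

$$|o_{j'}-o_j|\le4r_m,\qquad \lambda_j-\lambda_{j'}+d\le2r_m^2/\Lambda^4 .$$

Let $a$ be the head of the $m$-block containing $j'$. Then $a>j$ and $k(a)=m$, and $o_{j'}$ contains the term $r_mu_a$. For room $j'$, we can therefore take $y=o_{j'}$ and $S=r_m$.

For $y=y_{j',i}$, take $S=\max\{r_m/2,i/4\}$. Then $|y-o_j|\le4r_m+\ell+i\le13S$. Its depth below $\lambda_j$ is at most $8S^2/\Lambda^4+12S\le2S^2/\Lambda^2$. So (11) holds. It remains to find the coefficient.

- If $S=i/4$, it is the coefficient of $u_{j'+1}$.
- If $i=0$, the coefficient of $u_a$ is $r_m$.
- If $0<i<2r_m$ and $k(j'+1)\ge m$, then $i/n_{j'}<1/2$. The coefficient of $u_a$ is at least $r_m/2$.
- If $0<i<2r_m$ and $k(j'+1)<m$, then $j'$ and $j'+1$ lie in the same $m$-block. The coefficient of $u_a$ is $r_m$.

(ii) A near point $y=y_{j,i}$ satisfies (11) with $S=\Lambda\ell$, and $|y-o_j|\le5\Lambda\ell$. If it is seen, (12) gives $|z-o_j|\le6\Lambda\ell$. Thus $z$ belongs to room $j$, and $c_j(z)\le\lambda_j+18\Lambda\ell$. It follows that

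$$\|y-z\|_A^2<2d+6i+36\Lambda\ell\le(\ell+3)^2+60\Lambda\ell\le\ell^2(1+2\Lambda^{-2})^2 .$$

The coefficient of $u_j'$ in $y$ is at least $\ell(1-\Lambda^{-2})$. Comparing volumes bounds the probability of seeing $y$ by

$$\frac1{\bar M}\Big(\frac{1+2\Lambda^{-2}}{1-\Lambda^{-2}}\Big)^N\le\frac2{\bar M}.$$

There are at most $4\Lambda\ell$ near points, which gives $p$.

Finally, when a near point is seen, Lemma 1(ii) gives $\frac12|x-z|^2\le c_j(z)-\lambda_j\le18\Lambda\ell$. Therefore $|x-z|\le\Lambda\ell$ and $|x-o_j|\le7\Lambda\ell$. □

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, if $A\succeq(1+1/N)\eta I$ and $L\ge3\sqrt{\rho\Delta}$, then*

$$\mathcal Q+1\ge c_0N^{-13}W^{1-36/N}.$$

**Proof.** We may assume $N>36$. Note that $W\le\bar W\le2^{N/2}W$ and $\Lambda\le101N\bar W^{3/N}$.

If $G<2\ell^2\Lambda^2=1152\Lambda^8$, then $\Delta/\delta<2304N\Lambda^8$. Theorem 2 already gives $\mathcal Q+1=\Omega(N^{-11}W^{1-24/N})$.

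Otherwise use the construction above. Consider a deterministic algorithm making at most $Q$ calls. We may assume $Q+1\le\bar W$.

*A simulation in stages.* Start at stage $0$. When the algorithm asks $x$ at stage $j$, *probe* $x$ by computing $z_j(x)$. If this center sees a near point, end the stage and probe the same query at stage $j+1$. Otherwise answer with the oracle of $f_{c_j}$. Stop if stage $T$ is reached.

Whether stage $j$ ends at a given probe is determined by $\mathcal F_{j+1}$. Hence the state at the start of stage $j$ is $\mathcal F_j$-measurable. So is its list of *potential probes*, meaning the queries that would be probed if the stage never ended. This list has at most $Q+1$ entries, and is empty if the stage is never reached. The actual probes form an initial segment of it.

*The exceptional event.* Let $\mathcal E$ be the event that, for some $j$, a potential probe of stage $j$ either has a center that sees a far piece, or lies within $7\Lambda\ell$ of $o_{j+1}$. The latter condition applies only for $j<T-1$. For one probe it has probability at most $(7/\Lambda^2)^N$. Lemma 6(i) therefore gives

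$$\Pr(\mathcal E)\le T(Q+1)(D+1)(44/\Lambda)^N\le\bar W^3(44/\Lambda)^N\le\tfrac1{20}.$$

Outside $\mathcal E$, all simulated answers are true answers. By Lemma 5(ii), an optimal output has value below $\lambda_{T-1}$. It cannot be answered by any $f_{c_j}$, because $\psi_{c_j}\ge\lambda_j\ge\lambda_{T-1}$. Success outside $\mathcal E$ thus requires the completion of all $T$ stages.

*Counting queries.* Outside $\mathcal E$, a query carried over from the preceding stage cannot end the new stage, by the last assertion of Lemma 6. Every completed stage therefore uses at least one new query.

Put $P=\lfloor1/(8p)\rfloor$. Call a stage *short* if one of its first $P$ potential probes has a center that sees a near point. This has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at most half of the stages are short.

Outside $\mathcal E$, a completed stage that is not short uses at least $\max\{1,P\}\ge1/(16p)$ new queries. Hence an algorithm with $Q+1<T/(32p)$ succeeds with probability at most $\frac14+\frac1{20}<\frac12$.

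By the choice of $K$, we have $T>G/(1152\Lambda^8)$. We conclude that

$$\mathcal Q+1=\Omega\Big(\frac{G\bar M}{\Lambda^{12}}\Big)=\Omega\big(N^{-13}\bar W^{1-36/N}\big).\qquad\square$$

### 5.3. Application to Global Minimization

Quadratic growth does not exclude spurious local minimizers when $\mu<\rho$. Nevertheless, it removes the factor $\Delta/\delta$ and leaves a sharp exponential cost.

**Theorem 4.** *Suppose that Assumption 1 holds, the oracle is exact, and $\psi$ has quadratic growth with a known modulus $\mu>0$. Let $\Gamma_\mu$ be $\Gamma$ with $\eta$ replaced by $\mu$. A point with $\psi(x)\le\min\psi+\delta$ can be found with probability at least $1-\beta$ in*

$$O\big(N^4M(\mu)\ln^3\Gamma_\mu\,\ln(\Gamma_\mu/\beta)\big)$$

*calls. If $L\ge3\sqrt{\rho\Delta}$, every algorithm that succeeds on this class with probability at least $1/2$ needs at least $M(\mu)/(20N\ln(eN))-1$ calls.*

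**Proof.** Take $\eta=\mu N/(N+1)$, so that $M(\eta)\le\sqrt e\,M(\mu)$. Suppose that the current gap is at most $\Delta'$. Run Algorithm 1 with gap bound $\Delta'$ and tolerance $\delta'=\Delta'/(2N+2)$. Comparing its output with a nearest minimizer gives

$$\psi(\hat x)-\min\psi\le\frac\eta\mu\big(\psi(\hat x)-\min\psi\big)+\delta' .$$

The new gap is thus at most $(N+1)\delta'=\Delta'/2$. Repeat this $\lceil\log_2(\Delta/\delta)\rceil$ times, dividing the failure probability equally among the runs. Theorem 1 gives the upper bound.

The lower bound is trivial if $M(\mu)=1$. Otherwise use Lemma 4 with $t=\mu$. A point with $\psi=0$ has gap $\Delta>\delta$. □

For $A=\rho I$ and $\mu<\rho$, we have $M(\mu)=(\rho/\mu)^{N/2}$. If $A$ has rank $k$, then $M(\mu)\le\max\{1,\rho/\mu\}^{k/2}$, and the ambient dimension enters only polynomially.

## 6. Conclusions

The guarantee (2) remains attainable below the convexification threshold, with the same additive dependence on oracle errors as in [1]. Its exponential cost is the determinant $M$, to which only eigenvalues larger than $\nu$ contribute. When $A\succeq(1+1/N)\eta I$, this cost must be paid almost $\Delta/\delta$ times. Under quadratic growth, logarithmically many runs reach a global minimum to the prescribed accuracy.

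The bounds are not tight in their polynomial factors. The loss $W^{36/N}$ in Theorem 3 is negligible only in large dimension, and that theorem does not cover low-rank convexifiers. The exact dependence on $\Delta/\delta$ in those remaining cases is open. The results are theoretical, and we report no numerical experiments.

## References

1. Wang, X.; Pang, L.; Wu, Q.; Zhang, M. An adaptive proximal bundle method with inexact oracles for a class of nonconvex and nonsmooth composite optimization. *Mathematics* **2021**, *9*, 874.
2. Hare, W.; Sagastizábal, C. A redistributed proximal bundle method for nonconvex optimization. *SIAM J. Optim.* **2010**, *20*, 2442–2473.
3. Hare, W.; Sagastizábal, C.; Solodov, M. A proximal bundle method for nonsmooth nonconvex functions with inexact information. *Comput. Optim. Appl.* **2016**, *63*, 1–28.
4. Davis, D.; Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* **2019**, *29*, 207–239.
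5. Liao, F.-Y.; Zheng, Y. A proximal descent method for minimizing weakly convex optimization. arXiv:2509.02804, 2025.
6. Li, J.; Pan, S. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
7. Liu, K. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675, 2026.
8. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
9. Pirani, F.M. DC decompositions and cutting-plane approximation: Geometry and complexity. arXiv:2609.28319, 2026.
10. Chen, Y.; Sun, Y.; Yin, W. Run-and-inspect method for nonconvex optimization and global optimality bounds for R-local minimizers. *Math. Program.* **2019**, *176*, 39–67.
11. Bárány, I.; Füredi, Z. Computing the volume is difficult. *Discrete Comput. Geom.* **1987**, *2*, 319–326.
12. Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **2001**, *48*, 63–105.
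13. Dumer, I.; Pinsker, M.S.; Prelov, V.V. On coverings of ellipsoids in Euclidean spaces. *IEEE Trans. Inf. Theory* **2004**, *50*, 2348–2356.
14. Rogers, C.A. A note on coverings. *Mathematika* **1957**, *4*, 1–6.
15. Vavasis, S.A. Black-box complexity of local minimization. *SIAM J. Optim.* **1993**, *3*, 60–80.
16. Bubeck, S.; Mikulincer, D. How to trap a gradient flow. In *Proceedings of the Conference on Learning Theory*, 2020.
17. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **2020**, *184*, 71–120.
18. Rockafellar, R.T.; Wets, R.J.-B. *Variational Analysis*; Springer: Berlin, Germany, 1998.
19. Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **1960**, *10*, 1257–1261.
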